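\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Optimistic confidence intervals in bias-aware meta-analysis:\\ a coverage guarantee and its sharp limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-aware meta-analysis declares a result non-null when its \emph{optimistic} confidence interval excludes zero. This interval uses the smallest bias bound that passes Cochran's $Q$-test, and it was proposed without a coverage guarantee. For $J$ studies with normal errors and known variances, we show that it has one under random biases, and we find the limit of any such guarantee. If the biases have arbitrary magnitudes and independent fair signs, the $95\%$ optimistic interval has finite-sample coverage of at least $95\%$ whenever no study holds more than a share $1/(25\sqrt J)$ of the precision. With equal variances this means $J\ge625$. With at most $101$ studies of equal variance, no $5\%$ model check achieves that coverage, even under normal random effects. As the common error level $\zeta$ of the interval and the check tends to zero, the number of equal-variance studies required is asymptotic to $\log(1/\zeta)/(e\zeta)^2$. The $Q$-test attains this number, and no other check lowers it. In the same limit, we find the sharp threshold of the $Q$-test for every design and show, under a mild bound on the largest weight, that a reweighted check is optimal. The choice of check matters: even when no study dominates, the coverage of the $95\%$ interval based on $Q$ can tend to $5\%$.
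\end{abstract}

\section{Introduction to optimistic inference}

\subsection{Literature review and critiques}

Fixed-effect meta-analysis (FEMA) assumes that all studies estimate one effect, and random-effects meta-analysis (REMA) lets the effects vary around a common mean. \citet{zou2026} proposed a third framework, bias-aware meta-analysis (BAMA), in which the study biases are fixed and bounded by a sensitivity parameter $b$; see also \citet{lin2026}. They inverted the $Q$-test of \citet{cochran1954} to obtain the smallest $b$ compatible with the data, and called the BAMA interval at that $b$ the optimistic confidence interval. Their recommended verdict is non-null exactly when this interval excludes zero. The construction has relatives in econometrics, where \citet{armstrong2021} bound misspecification from below with an overidentification test and \citet{masten2021} study the smallest relaxations of a model that are not falsified.

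\citet[Section~4.3]{zou2026} pointed out that the optimistic interval need not cover, because no model check can detect a bias shared by all studies. This leaves a more basic question open. Suppose the biases have no shared component, as under REMA. Does the recommended verdict then control the type I error? If not, would a better model check repair it?

The literature suggests a negative answer. When the check accepts $b=0$, the optimistic interval is the FEMA interval, so it is a preliminary-test procedure in the sense of \citet{bancroft1944}. Intervals of this kind typically undercover \citep{kabaila1995,leeb2005}. In meta-analysis, \citet{brockwell2001} studied the coverage of $Q$-based two-stage intervals by simulation, and \citet{hardy1998} documented the low power of $Q$, especially under unequal weights. \citet{zeng2015} analyzed the usual REMA estimator without a preliminary test, and \citet{kania2025} studied the power of tests that tolerate bounded deviations. To our knowledge, no earlier work gives a coverage guarantee for the optimistic interval or identifies when some check can supply one.

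\subsection{Contributions and paper organization}

We show that the answer depends on the number of studies through a sharp threshold. Above it, the optimistic interval is valid without any correction, for sign-symmetric biases of arbitrary size and for REMA with bounded kurtosis. Below it, the interval undercovers. With equal variances, so does every interval that falls back on FEMA equally often.

We first give explicit finite-sample results at the $95\%$ level. We then find the exact constant in the threshold as the level of the check tends to zero. With equal variances, the procedure of \citet{zou2026} is optimal in this limit. With unequal variances it can be far from optimal, and a reweighted check attains the lower bound under a mild condition on the largest weight. Finally, we compute the limiting worst-case coverage at fixed levels under normal random effects.

Section~\ref{sec:review} sets up the problem. Section~\ref{sec:finite} treats the $95\%$ level, and Section~\ref{sec:sharp} gives the sharp thresholds. Sections~\ref{sec:practice}--\ref{sec:conclusion} contain recommendations, examples and discussion. The supplementary material contains all proofs.

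\section{BAMA and random biases: review and setup}
\label{sec:review}

\subsection{The optimistic confidence interval}

Consider $J\ge2$ studies with
\[
\hat\tau_j=\tau+\Delta_j+\sigma_jZ_j\qquad(j=1,\ldots,J),
\]
where the $\sigma_j>0$ are known and the $Z_j$ are independent standard normal variables, independent of the bias vector $\Delta$. We call $(\sigma_1,\ldots,\sigma_J)$ the design, and write
\[
\sigma_\FE^{-2}=\sum_j\sigma_j^{-2},\quad
\lambda_j=\frac{\sigma_\FE^2}{\sigma_j^2},\quad
\hat\tau_\FE=\sum_j\lambda_j\hat\tau_j,\quad
\lambda_*=\max_j\lambda_j,\quad
\rho=\sum_j\lambda_j^2 .
\]
Then $1/J\le\rho\le\lambda_*$, with equality throughout for equal variances.

Fix $\zeta\in(0,1/2)$ and let $z=z_{1-\zeta/2}$ be the standard normal quantile. BAMA assumes that $\Delta$ lies in $\cD_b=\{\Delta:\max_j|\Delta_j|\le b\sqrt J\sigma_\FE\}$. It reports
\[
C(b)=\hat\tau_\FE\pm\sigma_\FE L_\zeta(\sqrt J\,b),
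\]
where $L_\zeta(x)$ is the $1-\zeta$ quantile of $|N(x,1)|$. In particular, $C(0)$ is the FEMA interval.

We consider model checks of level $\alpha\in(0,1/2)$ based on
\[
W=\sum_jc_j(\hat\tau_j-\hat\tau_\FE)^2/\sigma_j^2 .
\]
The check rejects $b$ if $W$ exceeds the largest of its $1-\alpha$ quantiles over fixed $\Delta\in\cD_b$. Let $\underline b(\alpha)$ be the infimum of the values not rejected. The \emph{optimistic interval} is $C\{\underline b(\alpha)\}$, and it widens as $\alpha$ increases.

The choice $c_j=1$ gives the \emph{$Q$-check}. With $\alpha=\zeta$, it is exactly the procedure of \citet{zou2026}. The choice $c_j=\lambda_j$ gives the \emph{reweighted check}. Its weights are those of the score test for a variance component \citep{lin1997}; see \citet{dersimonian2007} for generalized $Q$-statistics.

Our lower bounds apply to a much larger class. We call a possibly randomized interval $C$ \emph{$\alpha$-optimistic} if $\PP\{C\subseteq C(0)\}\ge1-\alpha$ for every $\tau$ when $\Delta=0$. This includes the optimistic interval of any level-$\alpha$ check. It also includes every two-stage procedure that reports the FEMA interval after a level-$\alpha$ heterogeneity test accepts, whatever it does after a rejection.

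\subsection{Two models for random biases}

\begin{assumption}[Sign-symmetric model $\cS$]
The law of $\Delta$ is unchanged when the sign of any one coordinate is reversed.
\end{assumption}

\begin{assumption}[REMA model $\cR_\kappa$]
The $\Delta_j$ are independent with mean zero and an unknown common variance $\sigma_{\rm B}^2\ge0$. For a fixed $\kappa\ge3$, they satisfy $\E\Delta_j^4\le\kappa\sigma_{\rm B}^4$.
\end{assumption}

Under $\cS$, the magnitudes of the biases are arbitrary, as in BAMA, and they need not be bounded. Only the signs are random. Under $\cR_\kappa$, the biases may be skewed and need not be identically distributed. Both models contain the normal REMA model $\cN$, in which the $\Delta_j$ are independent $N(0,\sigma_{\rm B}^2)$. An interval is \emph{valid} over a model if it covers $\tau$ with probability at least $1-\zeta$ for every $\tau$ and every law in the model. This is a finite-sample requirement.

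\begin{remark}[Mean zero is not enough]
Let $\Delta_j=-c$ with probability $1-\epsilon$ and $\Delta_j=c(1-\epsilon)/\epsilon$ otherwise. As $\epsilon\to0$, the data become indistinguishable from data with the common bias $-c$. Thus the kurtosis bound cannot simply be dropped, as in \citet{bahadur1956}.
\end{remark}

\section{Finite-sample coverage at the $95\%$ level}
\label{sec:finite}

\begin{theorem}[A guarantee and an obstruction]
\label{thm:finite}
Let $\alpha=\zeta=0.05$.
\begin{enumerate}
\item If $\sqrt J\lambda_*\le1/25$, the optimistic interval of the $Q$-check is valid over $\cS$.
\item If the variances are equal and $J\le101$, no $\alpha$-optimistic interval is valid over $\cN$. Its worst-case miscoverage exceeds $0.08$ if $J\le11$, and $0.12$ if $J\le5$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:finite}(a), the non-null verdict of BAMA is a level-$0.05$ test of $\tau=0$ under $\cS$ whenever the stated condition holds. Since the optimistic interval is the narrowest compatible one, the guarantee extends to every data-dependent choice of $b$ that the check does not reject.

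By Theorem~\ref{thm:finite}(b), a better check cannot bring this guarantee to a meta-analysis of ordinary size. With equal variances, the number of studies from which it holds lies between $102$ and $625$.

\section{Sharp thresholds}
\label{sec:sharp}

\subsection{The threshold of the $Q$-check}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
\[
k=\frac{z\varphi(z)}{\zeta},\qquad \ell=\log(1/\alpha),\qquad
N=\frac{k^2}{e^2\alpha^2\ell}.
\]
Theorems~\ref{thm:Q} and~\ref{thm:any} concern sequences of designs and levels such that
\begin{equation}
\label{eq:levels}
\alpha\to0,\qquad\alpha\le\zeta<1/2 .
\end{equation}
Both a fixed $\zeta$ and the choice $\zeta=\alpha$ are allowed.

\begin{theorem}[Threshold of the $Q$-check]
\label{thm:Q}
Assume \eqref{eq:levels}. Let $n=1/(J\lambda_*^2)$ for the model $\cS$, and $n=1/(J\rho^2)$ for the model $\cR_\kappa$.
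\begin{enumerate}
\item If $\liminf n/N>1$, the optimistic interval of the $Q$-check is eventually valid over the model.
\item If $\limsup n/N<1$, it is eventually not valid over the model.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:Q}, $n$ acts as the effective number of studies. It equals $J$ for equal variances, and imbalance reduces it quadratically. Under $\cS$, a study with $R$ times the average precision multiplies the required number of studies by $R^2$.

The constant $e$ has a simple origin. Without heterogeneity, the check rejects with probability $\alpha$. A rejection typically widens the interval a great deal, which removes a fraction $\alpha$ of the FEMA errors. Now let heterogeneity shift $Q$ by $h$ standard deviations. The FEMA errors grow by a fraction of about $kh\sqrt{2/n}$, while the fraction removed grows to about $\alpha\exp(h\sqrt{2\ell})$. The line stays below the exponential exactly when $n\ge N$.

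\subsection{The best possible check}

\begin{theorem}[Lower bound for all checks, and its attainment]
\label{thm:any}
Assume \eqref{eq:levels} and
\begin{equation}
\label{eq:weights}
\alpha\ell^2\lambda_*/\rho\to0 .
\end{equation}
\begin{enumerate}
\item If $\limsup1/(\rho N)<1$, then eventually no $\alpha$-optimistic interval is valid over $\cN$.
\item If $\liminf1/(\rho N)>1$, the optimistic interval of the reweighted check is eventually valid over both $\cS$ and $\cR_\kappa$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:any}, the best effective number of studies is $1/\rho$. It is the same for the three models, so normal random effects are already least favorable. The $Q$-check loses a factor $J\rho$ under $\cR_\kappa$. Condition \eqref{eq:weights} is mild: it holds whenever $\lambda_*/\rho$ is bounded, and it allows any number of very small studies.

\begin{proposition}
\label{prop:equal}
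Suppose the variances are equal, and consider any one of $\cN$, $\cS$ and $\cR_\kappa$.
\begin{enumerate}
\item Let $\alpha=\zeta\to0$. The smallest $J$ for which a valid $\alpha$-optimistic interval exists is asymptotic to $\log(1/\zeta)/(e\zeta)^2$.
\item Let $\zeta$ be fixed and $J\to\infty$. The infimum of the $\alpha$ for which one exists is asymptotic to $\sqrt2\,k/(e\sqrt{J\log J})$.
\end{enumerate}
In both cases, the optimistic interval of the $Q$-check attains the bound asymptotically.
\end{proposition}

Proposition~\ref{prop:equal} follows from Theorems~\ref{thm:Q}(a) and~\ref{thm:any}(a), since $n=1/\rho=J$ and $k\sim\log(1/\zeta)$ as $\zeta\to0$. Part (b) describes how often an honest interval can agree with FEMA when the studies are homogeneous. For $95\%$ intervals, it must disagree with probability at least about $1.19/\sqrt{J\log J}$ for large $J$, and this much is enough.

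\subsection{Worst-case coverage at fixed levels}

\begin{theorem}[Limiting miscoverage of the $Q$-check]
\label{thm:fixed}
Fix $\alpha$ and $\zeta$. Suppose that $\lambda_*\to0$ and $\sqrt J\rho\to a\in[0,\infty]$. The worst-case miscoverage over $\cN$ of the optimistic interval of the $Q$-check tends to
\[
\sup_{h\ge0}\ 2\,\Phi(z_{1-\alpha}-h)\,\Phi\Big\{-z\big/(1+\sqrt2\,ah)^{1/2}\Big\}
\]
if $a<\infty$, and to $1-\alpha$ if $a=\infty$.
\end{theorem}

By Theorem~\ref{thm:fixed}, the absence of a dominant study does not ensure coverage. The limit rises from $\zeta(1-\alpha)$ to $1-\alpha$ as $a$ increases. For $\alpha=\zeta=0.05$, numerical evaluation shows that it crosses $0.05$ near $a=0.088$, that is, near $1/(J\rho^2)=130$.

\section{Practical recommendations}
\label{sec:practice}

First, we recommend reporting $\sqrt J\lambda_*$ with the optimistic interval. If it is at most $0.04$, the $95\%$ verdict is protected against all sign-symmetric biases.

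Second, with a moderate number of studies, a non-null verdict should be read as a sensitivity summary rather than a test, even if no shared bias is suspected. The sign-change test of \citet{follmann1999} gives an exact test under $\cS$.

Third, when $J\rho$ is large, we recommend the reweighted check. Imprecise studies add noise to $Q$ but barely affect $\hat\tau_\FE$, and the reweighted check discounts them accordingly.

\section{Examples}
\label{sec:examples}

Let $\lfloor J^{1/3}\rfloor$ studies share half of the precision equally, and let the remaining studies share the other half equally. Take $\alpha=\zeta=0.05$. Here $\lambda_*\to0$, so the no-dominant-study condition of \citet[Theorem~2]{zou2026} holds. However, $\sqrt J\rho\to\infty$. By Theorem~\ref{thm:fixed}, the worst-case coverage of the $Q$-based interval under normal REMA tends to $5\%$. In contrast, the reweighted interval is valid over $\cS$ and $\cR_\kappa$ for all large $J$. To see this, note that $\lambda_*/\rho\to2$, apply Theorem~\ref{thm:any}(b) with levels that tend to zero slowly, and use the monotonicity in $\alpha$.

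For the two depression analyses in \citet[Table~1]{zou2026}, the reported standard errors imply $\rho\approx0.11$ with $J=15$, and $\rho\approx0.17$ with $J=8$. Thus $1/(J\rho^2)$ is about $5$ and $4$, far below the range of our guarantees. Their findings do not depend on such a guarantee, because both REMA $t$-statistics exceed $10$ in magnitude.

\section{Conclusion and future work}
\label{sec:conclusion}

The optimistic interval is a valid confidence interval under random biases once the effective number of studies passes a sharp threshold. Our results concern coverage rather than length, and they give no protection against a bias shared by all studies. Two questions remain open: the exact threshold between $102$ and $625$ at the $95\%$ level, and the best constant when \eqref{eq:weights} fails.

\begin{thebibliography}{99}\small
\bibitem[Amos(1974)]{amos1974} Amos, D.~E. (1974). Computation of modified Bessel functions and their ratios. \emph{Math. Comp.} 28, 239--251.
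\bibitem[Anderson(1955)]{anderson1955} Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem[Armstrong and Koles\'ar(2021)]{armstrong2021} Armstrong, T.~B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quant. Econ.} 12, 77--108.
\bibitem[Bahadur and Savage(1956)]{bahadur1956} Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Bancroft(1944)]{bancroft1944} Bancroft, T.~A. (1944). On biases in estimation due to the use of preliminary tests of significance. \emph{Ann. Math. Statist.} 15, 190--204.
\bibitem[Borell(1975)]{borell1975} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
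\bibitem[Brockwell and Gordon(2001)]{brockwell2001} Brockwell, S.~E. and Gordon, I.~R. (2001). A comparison of statistical methods for meta-analysis. \emph{Stat. Med.} 20, 825--840.
\bibitem[Cochran(1954)]{cochran1954} Cochran, W.~G. (1954). The combination of estimates from different experiments. \emph{Biometrics} 10, 101--129.
\bibitem[DerSimonian and Kacker(2007)]{dersimonian2007} DerSimonian, R. and Kacker, R. (2007). Random-effects model for meta-analysis of clinical trials: an update. \emph{Contemp. Clin. Trials} 28, 105--114.
\bibitem[Follmann and Proschan(1999)]{follmann1999} Follmann, D.~A. and Proschan, M.~A. (1999). Valid inference in random effects meta-analysis. \emph{Biometrics} 55, 732--737.
\bibitem[Hardy and Thompson(1998)]{hardy1998} Hardy, R.~J. and Thompson, S.~G. (1998). Detecting and describing heterogeneity in meta-analysis. \emph{Stat. Med.} 17, 841--856.
\bibitem[Kabaila(1995)]{kabaila1995} Kabaila, P. (1995). The effect of model selection on confidence regions and prediction regions. \emph{Econometric Theory} 11, 537--549.
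\bibitem[Kania et~al.(2025)]{kania2025} Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\bibitem[Laurent and Massart(2000)]{laurent2000} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem[Leeb and P\"otscher(2005)]{leeb2005} Leeb, H. and P\"otscher, B.~M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\bibitem[Lin(1997)]{lin1997} Lin, X. (1997). Variance component testing in generalised linear models with random effects. \emph{Biometrika} 84, 309--326.
\bibitem[Lin et~al.(2026)]{lin2026} Lin, Z., Bickel, P.~J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.
\bibitem[Masten and Poirier(2021)]{masten2021} Masten, M.~A. and Poirier, A. (2021). Salvaging falsified instrumental variable models. \emph{Econometrica} 89, 1449--1469.
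\bibitem[Maurer(2003)]{maurer2003} Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4, Article 15.
\bibitem[Saulis and Statulevi\v{c}ius(1991)]{saulis1991} Saulis, L. and Statulevi\v{c}ius, V.~A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.
\bibitem[Zeng and Lin(2015)]{zeng2015} Zeng, D. and Lin, D.~Y. (2015). On random-effects meta-analysis. \emph{Biometrika} 102, 281--294.
\bibitem[Zou and Ding(2026)]{zou2026} Zou, M. and Ding, P. (2026). Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

Appendix~\ref{app:lemmas} fixes notation and proves five lemmas. Appendix~\ref{app:proofs} proves the theorems.

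\section{Notation and lemmas}
\label{app:lemmas}

Put $\nu=J-1$, $\bar\Phi=1-\Phi$ and $z_*=z_{1-\alpha}$. Define
\[
u_j=\sqrt{\lambda_j},\quad d_j=\Delta_j/\sigma_j,\quad Y=Z+d,\quad \Pi=I-uu^\top,\quad S=u^\top d,\quad D=\|d\|^2 .
\]
Then $T=u^\top Y=(\hat\tau_\FE-\tau)/\sigma_\FE$. The standardized residuals are $\Pi Y$, and $W=Y^\top AY$ with $A=\Pi\operatorname{diag}(c_j)\Pi$. Given $\Delta$, the variable $T\sim N(S,1)$ is independent of $\Pi Y$, and $Q\sim\chi^2_\nu(D-S^2)$. Under REMA, let $v=\sigma_{\rm B}^2/\sigma_\FE^2$, so that $\E d_j^2=v\lambda_j$, $\E D=v$ and $\E S^2=v\rho$.

We index the bias level by $\beta=\sqrt Jb$. Thus $\Delta\in\cD_b$ means $|d_j|\le\beta u_j$ for all $j$, which implies $|S|\le\beta$ and $D\le\beta^2$. Let $q(\beta)$ be the critical value of the check, and let $\hat\beta=\sqrt J\,\underline b(\alpha)$. Then $W\le q(0)$ implies $\hat\beta=0$, and $\hat\beta<\beta$ implies $W\le q(\beta)$.

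The optimistic interval misses $\tau$ when $|T|>L_\zeta(\hat\beta)$. Let $M$ be the probability of this event. Since $L_\zeta(\beta)\ge\max(z,\beta+z_{1-\zeta})$, for every $\beta>0$ we have
\begin{equation}
\label{eq:sandwich}
\PP\{|T|>z,\ W\le q(0)\}\le M\le\PP\{|T|>z,\ W\le q(\beta)\}+\PP(|T|>\beta).
\end{equation}

Lemma~\ref{lem:g} describes the miscoverage $g(x)=\PP\{|N(x,1)|>z\}$ of the FEMA interval under a standardized bias $x$.

\begin{lemma}
\label{lem:g}
\begin{enumerate}
\item $|g(x)-\zeta-\zeta kx^2|\le x^4$.
\item $g(x)\le\zeta e^{kx^2}$. If $S$ is a centered normal variable or a weighted sum of independent fair signs, then $\E g(S)\le\zeta\exp(k\E S^2)$.
\item $k\ge0.4$, and $\alpha/(k^2\zeta)=O(\ell^{-2})$ under \eqref{eq:levels}.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is even, with $g''(0)=2\zeta k$ and $|g^{(4)}|\le2\sup|\varphi'''|<2$. Taylor's theorem gives (a).

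Next, $g'(x)=2\varphi(z)e^{-x^2/2}\sinh(zx)$, so $g(x)\le\zeta[1+r\{\cosh(zx)-1\}]$ with $r=2k/z^2$. Mills' inequality gives $r\ge1$, and hence $1+r(e^y-1)\le e^{ry}$. Part (b) follows from $\cosh(zx)\le e^{z^2x^2/2}$ and $\E\cosh(zS)\le\exp(z^2\E S^2/2)$.

Finally, $k=z\varphi(z)/\{2\bar\Phi(z)\}$ increases in $z$ and exceeds $0.4$ at $z_{0.75}$. This proves (c) when $\zeta\ge\sqrt\alpha$. When $\alpha\le\zeta<\sqrt\alpha$, use $k\ge z^2/2\ge(1/2-o(1))\ell$.
\end{proof}

Lemma~\ref{lem:quad} collects tail estimates for the model checks.

\begin{lemma}
\label{lem:quad}
Let $A\ne0$ be positive semidefinite, $d$ fixed, and $W=(Z+d)^\top A(Z+d)$. Put $\Lambda=d^\top Ad$, $s^2=2\tr A^2$, $\delta=\|A\|/s$ and $\omega^2=s^2+4\|A\|\Lambda$, where $\|A\|$ is the operator norm.
\begin{enumerate}
\item For $y>0$,
\[
\PP(W>\tr A+\Lambda+\omega\sqrt{2y}+2\|A\|y)\le e^{-y},\qquad
\PP(W\le\tr A+\Lambda-y)\le e^{-y^2/(2\omega^2)}.
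\]
\item If $x\to\infty$ and $\delta x^3\to0$, then $\PP(W>\tr A+\Lambda+sx)=\{1+o(1)\}\bar\Phi(x)$ uniformly over $\Lambda\le s$.
\item Replacing $d$ by $td$ with $0\le t\le1$ makes $W$ stochastically smaller.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E W=\tr A+\Lambda$ and variance $\sigma_W^2=s^2+4d^\top A^2d\le\omega^2$. Diagonalizing $A$ gives, as in \citet{laurent2000},
\begin{equation}
\label{eq:mgf}
\log\E e^{t(W-\E W)}\le\frac{t^2\sigma_W^2}{2(1-2t_+\|A\|)}\qquad(2t\|A\|<1).
\end{equation}
Chernoff's bound yields (a).

For (b), we use the following form of Cram\'er's theorem \citep[Lemma~2.3]{saulis1991}. Suppose $\xi$ has mean zero, variance one, and $i$th cumulant at most $i!/\Theta^{i-2}$ in absolute value for all $i\ge3$. Then $\PP(\xi>x)/\bar\Phi(x)\to1$ uniformly as $\Theta\to\infty$ with $x\ge0$ and $x^3/\Theta\to0$. The $i$th cumulant of $W$ is
\[
2^{i-1}(i-1)!\,(\tr A^i+i\,d^\top A^id)\le i!\,(2\|A\|)^{i-2}\sigma_W^2,
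\]
so we may take $\Theta=1/(2\delta)$. Since $\sigma_W/s=1+O(\delta)$ and $\delta x^2\to0$, replacing $\sigma_W$ by $s$ changes the normal tail by a factor $1+o(1)$.

Part (c) is the inequality of \citet{anderson1955} for the symmetric convex sets $\{y:y^\top Ay\le q\}$.
\end{proof}

Lemma~\ref{lem:holder} limits the power of small-level tests. It supplies the constant in the lower bounds.

\begin{lemma}
\label{lem:holder}
\begin{enumerate}
\item Let $U=\sum_ia_i(Z_i^2-1)$, where $a_i\ge0$ and $a_*=\max_ia_i>0$. Put $p=\sqrt\ell/(\|a\|+2a_*\sqrt\ell)$ and $\Psi=2\|a\|\sqrt\ell+2a_*\ell$. Then $\ell/p\le\Psi$ and $(\alpha^{-1}\E e^{pU})^{1/p}\le e^\Psi$.
\item The level-$\alpha$ $Q$-test has power at most $\alpha e^{\psi\Lambda}$ against $\chi^2_\nu(\Lambda)$, where $\psi=\sqrt{\ell/\nu}+\ell/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ell/p=\|a\|\sqrt\ell+2a_*\ell$. By \eqref{eq:mgf}, $p^{-1}\log\E e^{pU}\le p\|a\|^2/(1-2pa_*)=\|a\|\sqrt\ell$. This proves (a).

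With $(\cdot)_i$ the rising factorial, the likelihood ratio of $\chi^2_\nu(\Lambda)$ to $\chi^2_\nu$ is
\[
e^{-\Lambda/2}\sum_{i\ge0}\frac{(\Lambda Q/4)^i}{i!\,(\nu/2)_i}\le\exp\Big\{\frac{\Lambda(Q-\nu)}{2\nu}\Big\}.
\]
Apply (a) with $a_1=\cdots=a_\nu=\Lambda/(2\nu)$, for which $\Psi=\psi\Lambda$. If $p>1$, H\"older's inequality bounds the power by $\alpha^{1-1/p}(\E e^{pU})^{1/p}\le\alpha e^\Psi$. If $p\le1$, then $\Psi\ge\ell$ and the bound is trivial.
\end{proof}

Lemma~\ref{lem:chisq} gives a finite-sample lower bound on the power of $Q$. Let $F_\nu(q;\Lambda)$ and $f_\nu(q;\Lambda)$ be the distribution function and density of $\chi^2_\nu(\Lambda)$. Define $\eta(x)=(\sqrt{\nu+2x}-\sqrt\nu)/2$.

\begin{lemma}
\label{lem:chisq}
Let $q\ge\nu\ge2$. Then $|\partial F_\nu(q;\Lambda)/\partial\Lambda|\le(4\pi\nu)^{-1/2}$. Moreover, for $0\le x\le\Lambda$,
\[
\Phi^{-1}\{F_\nu(q;\Lambda)\}\le\Phi^{-1}\{F_\nu(q;x)\}-\eta(\Lambda)+\eta(x).
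\]
\end{lemma}

\begin{proof}
The Poisson mixture representation gives $\partial F_\nu/\partial\Lambda=-f_{\nu+2}$. The density $f_{\nu+2}$ is a mixture of central $\chi^2_{2m+2}$ densities with $m\ge\nu/2$. Their maxima satisfy $m^me^{-m}/\{2\Gamma(m+1)\}\le(8\pi m)^{-1/2}$, which proves the first claim.

By the Gaussian isoperimetric inequality \citep{borell1975}, applied to balls, $r\mapsto\Phi^{-1}\{F_\nu(r^2;\Lambda)\}$ has derivative at least one. Thus $2\sqrt q\,f_\nu\ge\varphi\{\Phi^{-1}(F_\nu)\}$. For modified Bessel functions, \citet{amos1974} showed that $I_m(t)/I_{m-1}(t)\ge t/(m+\sqrt{m^2+t^2})$ when $m\ge1$. Hence
\[
\frac{f_{\nu+2}}{f_\nu}=\sqrt{\frac q\Lambda}\,\frac{I_{\nu/2}(\sqrt{q\Lambda})}{I_{\nu/2-1}(\sqrt{q\Lambda})}\ge\frac{2q}{\nu+\sqrt{\nu^2+4q\Lambda}} .
\]
Combining these inequalities and using $q\ge\nu$ gives
\[
-\frac{\partial}{\partial\Lambda}\Phi^{-1}(F_\nu)\ge\frac{\sqrt q}{\nu+\sqrt{\nu^2+4q\Lambda}}\ge\frac1{\sqrt\nu+\sqrt{\nu+4\Lambda}}\ge\frac1{2\sqrt{\nu+2\Lambda}}=\eta'(\Lambda).
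\]
Integration completes the proof.
\end{proof}

Lemma~\ref{lem:reduce} reduces arbitrary procedures to tests based on the residuals, by the usual averaging over translations. Let $\E_v$ denote expectation under $\cN$ with parameter $v$.

\begin{lemma}
\label{lem:reduce}
For every $v$, the supremum over $\tau$ of the miscoverage of an $\alpha$-optimistic interval is at least
\[
\inf_\phi\E_v[\one(|T|>z)\{1-\phi(\Pi Y)\}],
\]
where the infimum is over measurable $0\le\phi\le1$ with $\E_0\phi(\Pi Y)\le\alpha$.
\end{lemma}

\begin{proof}
The data are equivalent to $(\hat\tau_\FE,\Pi Y)$. Let $\phi(y,r)$ be the probability that $C\not\subseteq C(0)$ when the data equal $(y,r)$. The miscoverage is at least $\E_v[\one(|T|>z)\{1-\phi(\tau+\sigma_\FE T,\Pi Y)\}]$.

Put $\phi_B(r)=(2B)^{-1}\int_{-B}^B\phi(y,r)\,dy$. The average of $\phi(\tau+\sigma_\FE T,r)$ over $\tau\in[-B,B]$ differs from $\phi_B(r)$ by at most $\sigma_\FE|T|/B$. Hence $\E_0\phi_B\le\alpha+O(1/B)$, and the worst-case miscoverage is at least $\E_v[\one(|T|>z)(1-\phi_B)]-O(1/B)$. Multiply $\phi_B$ by $1-O(1/B)$ to restore the level $\alpha$, and let $B\to\infty$.
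\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Finite-sample coverage}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Condition on the $|\Delta_j|$. Then $D$ is fixed, and $S$ is a weighted sum of independent fair signs with $\E S^2\le w:=\lambda_*D$. Since $\lambda_*\ge1/J$, the hypothesis implies
\[
J\ge625,\qquad\lambda_*\le1/625,\qquad D\ge25\sqrt J\,w .
\]
Here $z_*=z_{1-\zeta}=1.64485\ldots$, $k<2.3$ and $(4\pi\nu)^{-1/2}<0.0113$.

Let $\Lambda=D-S^2$ and $x=(|T|-z_*)_+^2$, and let $q_x\ge\nu$ be the $0.95$ quantile of $\chi^2_\nu(x)$. A miss requires $|T|>z$ and $\hat\beta<\sqrt x$, and the latter implies $Q\le q_x$. Therefore
\[
M\le\E\{\one(|T|>z)F_\nu(q_x;\Lambda)\}.
\]
We claim that
\begin{equation}
\label{eq:linear}
F_\nu(q_x;\Lambda)\le\Phi\{z_*-\eta(D)\}+0.0113\,(S^2+x).
\end{equation}
Note that $\varphi(0)\sup\eta'=(8\pi\nu)^{-1/2}<0.0113$. If $\Lambda\ge x$, Lemma~\ref{lem:chisq} bounds the left side by $\Phi\{z_*-\eta(\Lambda)+\eta(x)\}$, and \eqref{eq:linear} follows. If $\Lambda<x$, the same lemma bounds it by $0.95+0.0113(x-\Lambda)$, while $0.95\le\Phi\{z_*-\eta(D)\}+0.0113D$. This proves the claim.

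First suppose $w\le2$. The function $(|t|-z_*)_+^2$ has a $2$-Lipschitz derivative, so
\[
\E x\le\E(|Z_1|-z_*)_+^2+\E S^2\le0.032+w .
\]
Also,
\[
\eta(D)\ge\tfrac12\big\{(J+50\sqrt J\,w)^{1/2}-\sqrt J\big\}\ge\eta_0(w):=12.5\,(\sqrt{1+2w}-1),
\]
because the middle expression increases in $J$. By \eqref{eq:linear} and Lemma~\ref{lem:g}(b),
\begin{equation}
\label{eq:explicit}
M/0.05\le\Phi\{z_*-\eta_0(w)\}\,e^{2.3w}+0.0073+0.452\,w .
\end{equation}
The tangents of the concave function $\log\Phi$ at $1.2$ and at $0$ give, for $t\ge0$,
\[
\log\Phi(z_*-t)\le\min(-0.024-0.219\,t,\ \ 0.62-0.797\,t).
\]
Since $\eta_0$ is concave, substituting either line into \eqref{eq:explicit} gives a convex function of $w$. The first function is below $0.984$ at $w=0$ and below $0.999$ at $w=0.1$. The second is below $0.957$ at $w=0.1$ and below $0.913$ at $w=2$. Hence $M<0.05$ for $0\le w\le2$.

Now suppose $w>2$, so that $D\ge50\sqrt J\ge1250$. By the Hoeffding and normal tail bounds, both $S^2$ and $(T-S)^2$ are at most $D/20$, except with probability $2e^{-625/40}+2e^{-1250/40}<10^{-6}$. On this event, $\Lambda\ge0.95D$ and $x\le0.2D$. Since $\nu+2D\le D^2/500$,
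\[
\eta(\Lambda)-\eta(x)\ge\frac{0.75D}{2\sqrt{\nu+2D}}>8 .
\]
Lemma~\ref{lem:chisq} gives $M\le\Phi(z_*-8)+10^{-6}<0.05$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
With equal variances, $Y\sim N(0,VI)$ under $\cN$, where $V=1+v/J$. Thus $T$ is independent of $\Pi Y$. Fix $m\ge\nu$. A test based on $\nu$ independent $N(0,V)$ variables is also a test based on $m$ of them. By Lemma~\ref{lem:reduce} and the Neyman--Pearson lemma, the worst-case miscoverage is at least
\[
2\Phi(-z/\sqrt V)\,\PP(\chi^2_m\le\chi^2_{m,0.95}/V)\qquad\text{for every }V>1 .
\]
For $m=100$, take $V=\chi^2_{100,0.95}/\chi^2_{100,0.90}\approx124.342/118.498$. The bound is $0.05570\times0.9>0.0501$. For $m=10$, take $V=\chi^2_{10,0.95}/\chi^2_{10,0.50}\approx18.307/9.342$, which gives $0.161\times0.5>0.08$. For $m=4$, take $V=3$, which gives $0.257\times0.469>0.12$.
\end{proof}

\subsection{Validity above the threshold}

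\begin{proof}[Proof of Theorems~\ref{thm:Q}(a) and~\ref{thm:any}(b)]
We treat both checks together, setting $n=1/\rho$ for the reweighted check. It suffices to show that $M<\zeta$ eventually along any sequence of bias laws in the model. Under $\cS$, we condition on the $|\Delta_j|$, so we may assume that they are fixed. Let $\theta=\limsup(N/n)^{1/2}<1$. Lemma~\ref{lem:g}(c) gives $1/n=O(\alpha^2\ell)$.

\emph{Step 1: basic estimates.} Take $\Lambda$, $s$ and $\delta$ as in Lemma~\ref{lem:quad}, and put
\[
\gamma=\sum_jc_j\lambda_j,\quad\Lambda_0=\sum_jc_jd_j^2,\quad m=\E\Lambda_0,\quad H=m/s,\quad w=\E S^2 .
\]
For the $Q$-check, $\gamma=\|A\|=1$ and $s^2=2\nu$. Moreover, $w\le\bar\rho m$, where $\bar\rho=\lambda_*$ under $\cS$ and $\bar\rho=\rho$ under $\cR_\kappa$. Note that $\bar\rho\le1/n$ and $n\le J$.

For the reweighted check, $\gamma=\rho$, $\|A\|\le\lambda_*$, $w=m$, and $s^2=2(\rho-2\sum_j\lambda_j^3+\rho^2)\sim2\rho$. Condition \eqref{eq:weights} and $\rho=O(\alpha^2\ell)$ give $\lambda_*^2/\rho=o(\ell^{-3})$.

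Thus, in every case,
\begin{equation}
\label{eq:facts}
w\le\{1+o(1)\}\sqrt{2/n}\,H,\qquad\gamma w\le m/n,\qquad\gamma/s=O(n^{-1/2}),\qquad\delta^2\ell^3\to0 .
\end{equation}
Independence also gives $\E S^4=O(w^2)$.

We have $\Lambda=\sum_jc_j(d_j-u_jS)^2$. Hence $\Lambda\le4\gamma\beta^2$ on $\cD_b$, and in general $\sqrt\Lambda\ge\sqrt{\Lambda_0}-|S|\sqrt\gamma$. We claim that for each fixed $\epsilon\in(0,1)$,
\begin{equation}
\label{eq:conc}
\PP\{\Lambda<(1-\epsilon)m\}=o(\alpha^2).
\end{equation}
Assume $m>0$, since the claim is otherwise trivial. For fixed $\epsilon'>0$, Markov's inequality and \eqref{eq:facts} give $\PP(\gamma S^2>\epsilon'm)=O(n^{-2})=o(\alpha^2)$. Under $\cS$, we have $\Lambda_0=m$. Under $\cR_\kappa$, the sum $\sum_j\E(c_jd_j^2)^2$ is at most $\kappa m^2\rho$ for the $Q$-check and at most $\kappa m^2\lambda_*^2/\rho$ for the reweighted check. Both are $o(m^2/\ell^3)$. The lower-tail inequality for independent nonnegative summands \citep{maurer2003} gives
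\[
\PP(\Lambda_0\le m-\epsilon'm)\le\exp\Big\{-\frac{(\epsilon'm)^2}{2\sum_j\E(c_jd_j^2)^2}\Big\}=o(\alpha^2).
\]
Taking $\epsilon'$ small proves \eqref{eq:conc}.

\emph{Step 2: weak heterogeneity, $H\le\ell$.} Since $z_*\sim\sqrt{2\ell}$, \eqref{eq:facts} gives
\begin{equation}
\label{eq:kw}
kw\le\{\theta+o(1)\}\,e\alpha z_*H=O(\alpha\ell^{3/2}).
\end{equation}
By Lemma~\ref{lem:g}(c), $w/(k\zeta)=O(\ell^{-1/2})$. Lemma~\ref{lem:g}(a) therefore yields
\[
\E g(S)\le\zeta[1+\{1+o(1)\}kw].
\]

We use \eqref{eq:sandwich} with $\beta=\ell$. Its last term is at most $2e^{-\ell^2/8}+O(w^2/\ell^4)=o(\alpha^2)$. Every bias vector allowed at $\beta=\ell$ has $\Lambda\le4\gamma\ell^2=o(s/z_*)$. For fixed $t>0$, we have $\bar\Phi(z_*+t/z_*)\sim\alpha e^{-t}$, so Lemma~\ref{lem:quad}(b) gives
\[
q(\ell)\le\tr A+s\{z_*+o(1/z_*)\}.
\]
Fix $\epsilon>0$ with $\theta<1-\epsilon$, and let $h=(1-\epsilon)H$. On the event $\Lambda\ge hs$, Lemma~\ref{lem:quad}(b) and (c) give
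\[
\PP\{W>q(\ell)\mid\Delta\}\ge\pi_0:=\{1-o(1)\}\,\bar\Phi\{z_*-\min(h,1)\},
\]
where $\pi_0$ is nonrandom.

A change of measure shows that $\bar\Phi(z_*-t)\ge\alpha\exp(z_*t-t^2/2)$ for $t\ge0$. If $h\le z_*^{-1/2}$, we use $e^y\ge\max(1,ey)$. If $z_*^{-1/2}<h\le\ell$, we use $\exp(\sqrt{z_*}-1/2)\gg z_*\ell$. In both cases,
\[
\pi_0\ge\{1-o(1)\}\max(\alpha,\ e\alpha z_*h).
\]
By \eqref{eq:kw}, $kw\le\{\theta/(1-\epsilon)+o(1)\}\pi_0$. Conditional independence of $T$ and $W$, together with \eqref{eq:conc} and $\alpha\le\zeta$, now gives
\[
M\le(1-\pi_0)\E g(S)+o(\alpha^2)
\le\zeta\Big[1-\Big\{1-\frac\theta{1-\epsilon}-o(1)\Big\}\pi_0\Big]<\zeta .
\]

\emph{Step 3: strong heterogeneity, $H>\ell$.} We use \eqref{eq:sandwich} with $\beta^2=m/(32\gamma)$. Every bias vector allowed at this level has $\Lambda\le m/8$. By Lemma~\ref{lem:quad}(a),
\[
q(\beta)\le\tr A+m/8+\{2\ell(s^2+\delta sm)\}^{1/2}+2\delta s\ell\le\tr A+m/4
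\]
eventually, because $m>\ell s$ and $\delta\to0$. On the event $\Lambda\ge m/2$, Lemma~\ref{lem:quad}(a) and (c) give
\[
\PP\{W\le q(\beta)\mid\Delta\}\le\exp\Big\{-\frac{H^2}{32(1+2\delta H)}\Big\}\le\exp\Big\{-\frac{\ell^2}{32(1+2\delta\ell)}\Big\}=o(\alpha^2).
\]
By \eqref{eq:facts}, $\beta^2$ is at least a constant multiple of $\ell\sqrt n$, and $w/\beta^2\le32/n$. Hence $\PP(|T|>\beta)\le2e^{-\beta^2/8}+O(n^{-2})=o(\alpha^2)$. With \eqref{eq:conc}, we obtain $M=o(\alpha^2)<\zeta$.
\end{proof}

\subsection{Lower bounds}

In both proofs, we choose biases for which $S$ is normal or symmetric two-point, with $k\E S^2=e\alpha$. Lemma~\ref{lem:g}(a) and (c) then give
\begin{equation}
\label{eq:excess}
\PP(|T|>z)=\E g(S)\ge\zeta(1+e\alpha)-3(e\alpha/k)^2=\zeta\{1+e\alpha-o(\alpha)\}.
\end{equation}
It remains to show that the check removes strictly less than the excess $e\alpha\zeta$.

\begin{proof}[Proof of Theorem~\ref{thm:Q}(b)]
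Let $\theta=\limsup(n/N)^{1/2}<1$. Under $\cS$, put a bias with a fair sign on a study of weight $\lambda_*$, with $D=e\alpha/(k\lambda_*)$, and set the other biases to zero. Under $\cR_\kappa$, take $\cN$ with $v=e\alpha/(k\rho)$. In both cases $n\le J$, so $nJ/\nu\le n+2$, and
\begin{equation}
\label{eq:psi}
\psi\,\E D\le\{(n+2)/N\}^{1/2}+O(\alpha\ell)\le\theta+o(1).
\end{equation}
In the first case, $D$ is constant. In the second, $n\lambda_*^2\le n\rho\le1$, so \eqref{eq:psi} implies $\psi v\lambda_*\to0$. Therefore
\[
\E e^{2\psi D}=\prod_j(1-4\psi v\lambda_j)^{-1/2}\le e^{2\theta+o(1)} .
\]
In both cases, $\E e^{2kS^2}\to1$. Lemmas~\ref{lem:g}(b) and~\ref{lem:holder}(b) and the Cauchy--Schwarz inequality give
\[
\PP\{|T|>z,\ Q>q(0)\}\le\zeta\alpha\,\E\big(e^{kS^2}e^{\psi D}\big)\le\zeta\alpha e^{\theta+o(1)} .
\]
By \eqref{eq:sandwich} and \eqref{eq:excess}, $M\ge\zeta[1+\alpha\{e-e^\theta-o(1)\}]>\zeta$ eventually.
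\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(a)]
Let $\theta=\limsup(\rho N)^{-1/2}<1$, and take $\cN$ with $v=e\alpha/(k\rho)$. The $Y_j$ are independent $N(0,1+v\lambda_j)$. Put $a_j=v\lambda_j/\{2(1+v\lambda_j)\}$. Since $\log(1+y)\ge y/(1+y)$, the likelihood ratio against $v=0$ is at most $e^U$, where $U=\sum_ja_j(Y_j^2-1)$. In the notation of Lemma~\ref{lem:holder}(a),
\[
\Psi\le v\sqrt{\rho\ell}+v\lambda_*\ell=(\rho N)^{-1/2}+\frac{e\alpha\ell\lambda_*}{k\rho}\le\theta+o(1)
\]
by \eqref{eq:weights}. In particular, $p\ge\ell/\Psi>1$ eventually.

Let $\phi$ be as in Lemma~\ref{lem:reduce}. When $v=0$, the variables $T$ and $\Pi Y$ are independent, so $\E_0\{\one(|T|>z)\phi\}\le\zeta\alpha$. H\"older's inequality gives
\[
\E_v\{\one(|T|>z)\phi\}\le(\zeta\alpha)^{1-1/p}\big[\E_0\{\one(|T|>z)e^{pU}\}\big]^{1/p}.
\]
Under the law proportional to $e^{pU}d\PP_0$, the $Y_j$ are independent $N\{0,1/(1-2pa_j)\}$. Hence $T$ is centered normal, and its variance exceeds one by
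\[
\sum_j\frac{2pa_j\lambda_j}{1-2pa_j}\le\frac{pv\rho}{1-2pa_*}\le pv\rho(1+2\sqrt\ell).
\]
Lemma~\ref{lem:g}(b) gives
\[
\E_0\{\one(|T|>z)e^{pU}\}\le\zeta\exp\{pe\alpha(1+2\sqrt\ell)\}\,\E_0e^{pU}.
\]
By Lemma~\ref{lem:holder}(a), uniformly in $\phi$,
\[
\E_v\{\one(|T|>z)\phi\}\le\zeta\alpha\exp\{\Psi+e\alpha(1+2\sqrt\ell)\}\le\zeta\alpha e^{\theta+o(1)} .
\]
By Lemma~\ref{lem:reduce} and \eqref{eq:excess}, the worst-case miscoverage is at least $\zeta[1+\alpha\{e-e^\theta-o(1)\}]$, which eventually exceeds $\zeta$.
\end{proof}

\subsection{Fixed levels}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take any sequence of values $v$, and pass to a subsequence with $v/\sqrt{2J}\to h\in[0,\infty]$. We have $\E D=v$, $\operatorname{Var}(D)=2v^2\rho$, $\E S^2=v\rho$ and $\rho\to0$. Hence the noncentrality of $Q$ is $v\{1+o_\PP(1)\}$. Marginally, $T\sim N(0,1+v\rho)$.

Suppose $h<\infty$. Since $v\rho=o(\sqrt J)$, we can choose $\beta$ with $1+v\rho\ll\beta^2\ll\sqrt J$. Then $\PP(|T|>\beta)\to0$. By the central limit theorem for the noncentral chi-square distribution, both $q(0)$ and $q(\beta)$ equal $\nu+\sqrt{2\nu}\{z_*+o(1)\}$. For either critical value, the conditional probability that $Q$ does not exceed it tends in probability to $\Phi(z_*-h)$. By \eqref{eq:sandwich} and conditional independence,
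\[
M=2\,\Phi(z_*-h)\,\Phi\{-z/(1+v\rho)^{1/2}\}+o(1).
\]

Suppose $h=\infty$, and take $\beta^2=v/4$. Chebyshev's inequality gives $q(\beta)\le\nu+v/4+o(v)$ and $Q=\nu+v\{1+o_\PP(1)\}$, while $T^2=o_\PP(v)$. Thus $M\to0$ by \eqref{eq:sandwich}.

If $a<\infty$, then $v\rho\to\sqrt2\,ah$ for finite $h$. Every $h$ is attained by some sequence, which gives the stated supremum. If $a=\infty$, every subsequential limit of $M$ is at most $\Phi(z_*)=1-\alpha$. The choice $v=(\sqrt J/\rho)^{1/2}$ has $h=0$ and $v\rho\to\infty$, so it attains this bound.
\end{proof}

\end{document}
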